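# A Sharp Transition for Bandwidth Estimates in Graph-based Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling-theoretic approach to semi-supervised learning measures the smoothness of a class indicator by its bandwidth, which is estimated from the $m$-th power of the graph Laplacian. Anis, El Gamal, Avestimehr and Ortega proved that this estimate converges to the largest value of the data density on the class boundary. Their rate conditions force $m=o(\log n)$ and a kernel width $\sigma=n^{-o(1)}$. We show that the same limit holds whenever $m\sigma\to0$ and $n\sigma^d/\log n\to\infty$. For positive densities in dimension at least two, under mild conditions on $\sigma$, we then determine the limit for all larger orders. When $m\sigma$ tends to a positive constant, it is given by an explicit variational formula involving a weighted distance from the boundary to the regions of higher density. The condition $m\sigma\to0$ is therefore necessary as well as sufficient, apart from degenerate cases. The formula follows from matching exponential bounds on the high-frequency energy of the indicator.

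## I. Introduction

Semi-supervised learning relies on unlabeled data to reveal where a class boundary is likely to lie. Graph-based methods encode the data in a similarity graph and favor label functions that are smooth on it. In the sampling-theoretic approach, a smooth function is one with little content on the eigenvectors of the Laplacian that have large eigenvalues. In practice this is measured by a bandwidth estimate $\omega_m$, which increases to the bandwidth as its order $m$ grows.

Anis, El Gamal, Avestimehr and Ortega [1] gave this estimate a geometric meaning. For a class indicator on a Gaussian similarity graph, the normalized estimate converges to the supremum of the density over the class boundary. Their proof expands the $m$-th power of the Laplacian into $2^m$ terms. As a result, it allows only sublogarithmic orders and excludes every kernel width that decays as a power of the sample size. The behavior for larger $m$ is left open in [1]. Three questions arise:

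- For which orders and kernel widths does the estimate recover the boundary density?
- What does it converge to outside that range?
- How much energy does the indicator have at frequencies above the boundary density?

This paper answers them for both data models of [1].

- *The range of validity.* The limit found in [1] holds for all $m\to\infty$ with $m=o(1/\sigma)$, provided that $n\sigma^d/\log n\to\infty$. The restriction on $m$ cannot be relaxed.
- *The limit for larger orders.* If $m\sigma\to\mu>0$, the estimate converges to $\sup_E Ee^{-2\rho(E)/\mu}$, where $\rho(E)$ is an explicit distance from the boundary to the set $\{p\ge E\}$.
- *The spectral tail.* The energy of the indicator at frequencies at least $E$ is $\exp(-(2\rho(E)+o(1))/\sigma)$, at every continuity point of $\rho$ between the boundary density and the maximum density.

Section II sets up the models, and Section III reviews earlier work. Section IV states the results, Section V proves them, and Section VI lists open problems. Two technical lemmas are proved in the appendices.

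## II. Preliminaries

### A. Data models

The labeled points are independent and identically distributed. The feature vectors $X_1,\dots,X_n\in\mathbb R^d$ have a Lipschitz density $p$. Such a density vanishes at infinity and attains its maximum $p_{\max}$. The class indicator is $f\in\{0,1\}^n$, and both labels have positive probability.

*1) The separable model.* A smooth hypersurface $\partial S$ separates $S$ from $S^c$, and $f_j=1_S(X_j)$. As in the proofs of [1], its radii of curvature are at least some $\tau>0$, and normal coordinates are injective within distance $\tau$ of it. We put $\Gamma=\partial S$.

*2) The nonseparable model.* The two labels have bounded Lipschitz conditional densities $p_A$ and $p_{A^c}$, and $p$ is their mixture. We let $\Gamma=\{p_Ap_{A^c}>0\}$ be the overlap region.

In both models, $p_*=\sup_\Gamma p$, with $p_*=0$ if $\Gamma$ is empty.

### B. Graph construction

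Let $K$ be the standard Gaussian density on $\mathbb R^d$. The edge weights are $w_{ij}=\sigma^{-d}K((X_i-X_j)/\sigma)$, and the Laplacian is
$$(Lu)_i=\frac1n\sum_jw_{ij}(u_i-u_j).$$
We write $\Pi_E$ for the orthogonal projection onto the eigenvectors of $L$ with eigenvalue at least $E$.

### C. Estimating bandwidth

The bandwidth $\omega(f)$ is the largest eigenvalue whose eigenspace is not orthogonal to $f$. Its estimate of order $m$ is
$$\omega_m(f)=\left(\frac{f^TL^mf}{f^Tf}\right)^{1/m},$$
which increases to $\omega(f)$ as $m\to\infty$ on a fixed graph. To treat both models together, set $\beta=\sigma$ in the separable model and $\beta=1$ in the nonseparable model.

### D. Focus of this paper

We study $\beta^{-1/m}\omega_m(f)$ as $n,m\to\infty$, under one of two conditions on the kernel width:

- **(R1)** $\sigma\to0$ and $n\sigma^d/\log n\to\infty$.
- **(R2)** $\sigma\log^an\to0$ and $n\sigma^d/\log^an\to\infty$ for every fixed $a$.

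Both hold for $\sigma=n^{-\alpha}$ with any $0<\alpha<1/d$. We write "whp" for "with probability tending to one".

## III. Related work and connections

### A. Limits of graph smoothness measures

For $m=1$, the quadratic form $f^TLf$ is a multiple of a graph cut, whose limit is a weighted area of the boundary [3], [4]. Fixed higher powers of the Laplacian have been analyzed as regularizers in the regression setting [5], [6]. For fixed $\sigma$, von Luxburg, Belkin and Bousquet [7] identified the essential spectrum of the limiting unnormalized Laplacian with the range of the degree function. This explains why density values appear as frequencies.

The closest results are Theorems 1 and 2 of [1], the first of which was announced in [2]. They give $\beta^{-1/m}\omega_m(f)\to p_*$ provided that
$$\frac{n\beta\sigma^{md}}{m^2C^m}\to\infty,\qquad C=\frac{2}{(2\pi)^{d/2}},$$
together with $m2^m\sigma\to0$ in the separable model, or $m2^m\sigma^2\to0$ in the nonseparable model. The first condition implies $n\ge(C\sigma^{-d})^m$, so $m=o(\log n)$ and $\sigma=n^{-o(1)}$. In particular, these hypotheses imply (R1) and $m\sigma\to0$. We know of no published result that identifies the limit when $m$ is comparable to $1/\sigma$.

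| Work | Kernel width | Order | Limit |
|---|---|---|---|
| [1] | requires $\sigma=n^{-o(1)}$ | requires $m=o(\log n)$ | $p_*$ |
| Theorem 1 | (R1) | $m\sigma\to0$ | $p_*$ |
| Theorem 2 | (R2) | $m\sigma\to\mu\in(0,\infty]$ | $\sup_EEe^{-2\rho(E)/\mu}$ |

### B. Exponential decay of eigenvectors

Upper bounds on eigenfunctions through exponential weights and an associated distance go back to Combes and Thomas [8] and Agmon [9]. Versions exist for difference operators [10], for $M$-matrices [11] and for graphs [12]. Our upper bound is of this type.

Matching lower bounds are harder for eigenvectors that change sign. Goldsheid and Sodin [13] study this difficulty for random operators on a strip. Our lower bound borrows two general ideas. One is to touch the logarithm of a solution with a test function, as in the viscosity approach to small-noise limits [14]. The other is that weak randomness, combined with small-value estimates for analytic functions, can make an upper bound sharp, as in the work of Hager and Sjöstrand [15]. Here the randomness comes from the sample itself.

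## IV. Main results and discussion

### A. Limits of the bandwidth estimate

**Theorem 1.** *Assume (R1), $m\to\infty$ and $m\sigma\to0$. Then, in both models and in every dimension,*
$$\beta^{-1/m}\omega_m(f)\to p_*\quad\text{in probability.}$$

To describe larger orders, define for $z\in\mathbb C$ and $p_0>0$
$$\kappa(z,p_0)=\Big(\big|\mathrm{Log}(1-z/p_0)\big|+\log|1-z/p_0|\Big)^{1/2},\tag{1}$$
where Log is the principal logarithm and $\kappa(p_0,p_0)=0$. This function is continuous, vanishes exactly when $z\in[0,p_0]$, and is locally Lipschitz elsewhere. For real $E>p_0$,
$$\kappa(E,p_0)^2=t+\sqrt{t^2+\pi^2},\qquad t=\log(E/p_0-1),$$
which increases strictly from $0$ to $\infty$ with $E/p_0$. We set $\kappa(z,0)=\infty$ for $z\ne0$. For $0<E\le p_{\max}$, let
$$\rho(E)=\inf_\gamma\int_\gamma\kappa(E,p(x))\,|dx|,$$
where $\gamma$ ranges over polygonal paths from $\Gamma$ to $\{p\ge E\}$. If $p>0$, then $\rho$ is finite and nondecreasing.

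**Theorem 2.** *Let $d\ge2$ and $p>0$, and assume (R2). If $m\sigma\to\mu\in(0,\infty]$, then in both models*
$$\omega_m(f)\to\Theta(\mu):=\sup_{0<E\le p_{\max}}E\,e^{-2\rho(E)/\mu}\quad\text{in probability,}$$
*where $\Theta(\infty)=p_{\max}$.*

In this regime $\beta^{1/m}\to1$, so the normalization has no effect. The two theorems together locate the threshold.

**Corollary 1.** *Let $d\ge2$, $p>0$ and $m\to\infty$, and assume (R2). Suppose that $p$ is differentiable, with nonzero gradient, at some $s\in\overline\Gamma$ with $p(s)=p_*$. Then $\beta^{-1/m}\omega_m(f)$ converges in probability*

1. *to $p_*$ if and only if $m\sigma\to0$;*
2. *to $p_{\max}$ if and only if $m\sigma\to\infty$.*

Thus the estimate measures low density separation for orders below $1/\sigma$. At order $1/\sigma$ it also reflects the distance from the boundary to denser regions. Beyond that order, its limit does not depend on the boundary. In particular, the interchange of limits behind Conjecture 1 of [1] is not valid when $p_*<p_{\max}$.

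### B. High-frequency energy of class indicators

Theorem 2 follows from the next result.

**Theorem 3.** *Let $d\ge2$ and $p>0$, and assume (R2). Fix $0<E'<E\le p_{\max}$ and $\epsilon>0$. Then whp*
$$\|\Pi_Ef\|\le e^{-(\rho(E')-\epsilon)/\sigma}.\tag{2}$$
*If also $E'>p_*$, then whp*
$$\|\Pi_{E'}f\|\ge e^{-(\rho(E)+\epsilon)/\sigma}.\tag{3}$$
*Hence $\sigma\log\|\Pi_Ef\|\to-\rho(E)$ in probability at every continuity point $E\in(p_*,p_{\max})$ of $\rho$.*

## V. Proofs

Most of the work goes into (3). We show that if an eigenvector decayed faster than the rate $\kappa$, then almost every small displacement of one well-chosen data point would increase a certain function of the sample. Such a sharp minimum is unlikely for any function whatever.

We use the rescaled quantities
$$x_j=X_j/\sigma,\qquad N=n\sigma^d,\qquad \nu=\frac1N\sum_j\delta_{x_j},\qquad \epsilon_n=\sigma+\Big(\frac{\log n}{N}\Big)^{1/(d+3)}.$$
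Under (R1), $\epsilon_n\to0$. Under (R2), $\epsilon_n\log^an\to0$ for every $a$.

Vectors are identified with functions on $\{x_j\}$, and $e_j$ is the $j$-th coordinate vector. The norm $\|\cdot\|$ is Euclidean, the pairing $\langle u,v\rangle=\sum_ju_jv_j$ is bilinear, and
$$\|v\|_{x,b}=\sum_j|v_j|e^{b|x_j-x|}.$$
Constants $c,C>0$ may depend on the model and on fixed parameters. We always take $n$ large.

### A. Regular samples

Call the sample *regular* if, for a fixed constant $C$,
$$\Big|\int G\,d\nu-p(\sigma x)\int G\,dy\Big|\le C\epsilon_n\tag{4}$$
for every $x\in\mathbb R^d$ and every Lipschitz $G$ with $|G(y)|+|\nabla G(y)|\le e^{-|y-x|}$.

**Lemma 1.** *Under (R1), the sample is regular whp.*

*Proof.* Tile the rescaled space by cubes $Q$ of side $\epsilon_n$. The number of points in $Q$ has mean $\mu_Q\le p_{\max}N\epsilon_n^d$. By Bernstein's inequality, it deviates from its mean by more than $N\epsilon_n^{d+1}$ with probability at most $2e^{-cN\epsilon_n^{d+2}}\le2n^{-c/\epsilon_n}$.

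At most $n^2$ cubes have $\mu_Q\ge1/n$. The probability that some other cube contains three points is at most the sum of $\mu_Q^3$ over those cubes, which is at most $1/n$. So whp
$$\Big|\nu(Q)-\int_Qp(\sigma y)\,dy\Big|\le\epsilon_n|Q|\quad\text{for all }Q.$$
Replace $G$ on each cube by its value at the center, sum over cubes, and use the Lipschitz continuity of $p$. ∎

Since $1/N\le\epsilon_n$, moving two points preserves regularity, with a larger constant. For a regular sample, $\nu$ is uniformly bounded on unit balls. Testing (4) on a tent function shows that, where $p$ is bounded below, every rescaled ball of radius $C\epsilon_n^{1/(d+1)}$ contains a vertex.

Put $D_j=(K*\nu)(x_j)$. Then $L=\mathrm{diag}(D)-N^{-1}[K(x_i-x_j)]_{i,j}$, and the Gaussian kernel is positive definite. Hence
$$0\preceq L\preceq\mathrm{diag}(D),\qquad D_j=p(X_j)+O(\epsilon_n),\qquad\sum_j|L_{ij}|e^{|x_i-x_j|^2/4}\le C.\tag{5}$$
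In particular, $L$ is bounded in $\|\cdot\|_{x,b}$, uniformly for $x\in\mathbb R^d$ and bounded $b$.

Almost surely, every segment joining oppositely labeled points meets $\Gamma_0=\Gamma\cup\{p=0\}$. In the nonseparable model, this is because two disjoint open sets that both meet a segment cannot cover it. So (5) gives
$$|(Lf)_j|\le C\exp\big(-\mathrm{dist}(X_j,\Gamma_0)^2/4\sigma^2\big).\tag{6}$$

All deterministic estimates below concern regular samples and are uniform over them.

### B. Proof of Theorem 1

Let $a_k=f^TL^kf$. Since $a_0/n$ tends to a positive constant, it suffices to show that $(a_m/n\beta)^{1/m}\to p_*$ in probability.

*The first moment.* We claim that $a_1/n\beta$ is bounded in probability. In the nonseparable model this follows from (5). In the separable model, the inequality $2p(x)p(y)\le p(x)^2+p(y)^2$ gives
$$\mathbb Ea_1\le Cn\int p(x)^2e^{-\mathrm{dist}(x,\partial S)/\sigma}dx.$$
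On each normal segment of half-length $\tau/2$, we have $\sup p^2\le C\int(p^2+|(p^2)'|)\le C\int p$. The Jacobian of the normal coordinates is bounded above and below on these segments. Therefore $\mathbb Ea_1\le Cn\sigma$.

*Upper bound.* Fix $\eta>0$. By (5), (6) and induction,
$$|(L^mf)_j|\le C^me^{-\mathrm{dist}(X_j,\Gamma_0)/\sigma}.$$
Points with $D_j>p_*+\eta$ are at distance at least $c$ from $\Gamma_0$. Thus
$$a_{2m+1}\le\sum_jD_j(L^mf)_j^2\le(p_*+\eta)a_{2m}+nC^me^{-c/\sigma}.$$
If $a_{2m+1}\le(p_*+2\eta)a_{2m}$, log-convexity of the moments gives $a_m\le(p_*+2\eta)^{m-1}a_1$. Otherwise $\eta a_{2m}\le nC^me^{-c/\sigma}$, so $a_m\le\sqrt{a_0a_{2m}}\le nC^me^{-c/2\sigma}$. In this second case $(a_m/n\beta)^{1/m}=o(1)$, because $m\sigma\to0$. Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* We may assume $p_*>0$. Fix $0<p_2<p_1<p_*$. Choose a closed ball $B$, centered on $\Gamma$, on which $p>p_1$. In the nonseparable model, take $B\subset\Gamma$. Let $\delta>0$ be small. The constants below do not depend on $\delta$.

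The ball $B$ contains at least $c\delta\beta(\delta\sigma)^{-d}$ disjoint balls of radius $\delta\sigma$ centered on $\Gamma$. By the Chernoff bound and (R1), whp each of them contains at least $cN\delta^d$ points of each label. This gives at least $c\delta\beta n$ disjoint pairs $(i,j)$ with $f_i=1$, $f_j=0$ and $|x_i-x_j|\le2\delta$.

Let $Tu=(u_i-u_j)_{(i,j)}$ and $\Lambda=\mathrm{diag}(D_i)_{(i,j)}\succeq p_1I$. Then $TL=\Lambda T+H$, where
$$(Hu)_{(i,j)}=(D_i-D_j)u_j-\frac1N\sum_k\big(K(x_i-x_k)-K(x_j-x_k)\big)u_k.$$
The absolute row and column sums of $H$ are at most $C\delta$, so $\|H\|\le C\delta$. Every entry of $Tf$ equals one, so $\|TLf\|\ge c\sqrt{\delta\beta n}$.

Put $g=(I-\Pi_{p_2})Lf$, so that $\|L^kg\|\le Cp_2^k\sqrt{a_1}$. Iterating $T=\Lambda^{-1}TL-\Lambda^{-1}H$ gives
$$Tg=-\sum_{k\ge0}\Lambda^{-k-1}HL^kg,\qquad\text{hence}\qquad\|Tg\|\le C\delta\sqrt{a_1}.$$
Since $TL\Pi_{p_2}f=TLf-Tg$, we obtain
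$$\|\Pi_{p_2}f\|\ge c\sqrt{\delta\beta n}-C\delta\sqrt{a_1}.$$
By the first moment bound, the second term is at most half the first with probability as close to one as we wish, if $\delta$ is small. On that event $a_m\ge c\delta\beta np_2^m$. Letting $p_2\uparrow p_*$ completes the proof. ∎

From now on, assume $d\ge2$, $p>0$ and (R2).

### C. The upper bound in Theorem 3

In a region of constant density $p_0$, the operator $z-L$ acts on a wave of frequency $\xi$ approximately as multiplication by
$$\Delta(\xi)=z-p_0+p_0e^{-\xi^2/2}.$$
Since $(\mathrm{Im}\,\xi)^2=(|\xi^2|-\mathrm{Re}\,\xi^2)/2$, the smallest value of $|\mathrm{Im}\,\xi|$ among the complex zeros of $\Delta$ is $\kappa(z,p_0)$. It is attained when $\xi^2=-2\,\mathrm{Log}(1-z/p_0)$. This is the origin of (1).

**Lemma 2 (Approximate inverse).** *Fix $M$ and a compact set $\mathcal Z$ of pairs $(z,p_0)$ with $p_0\ge0$ and $z\notin[0,p_0]$. Suppose that $(z,p(X_j))\in\mathcal Z$, $0<\delta\le1$ and $0\le b\le\min\{M,\kappa(z,p(X_j))\}-\delta$. Then there is a vector $g^j$ with*
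$$\|g^j\|_{x_j,b}\le C\delta^{-d-2},\qquad\|(z-L)g^j-e_j\|_{x_j,b}\le C\epsilon_n\delta^{-d-3},$$
*where $C$ does not depend on $\delta$.*

*Proof.* Let $p_0=p(X_j)$ and $b_1=b+\delta/2$. We first show that $|\Delta(t)|\ge c\delta^2$ whenever $|\mathrm{Im}\,t|\le b_1$. We may assume $|\Delta(t)|\le|z-p_0|/2$. Then $p_0>0$ and
$$e^{-t^2/2}=\Big(1-\frac z{p_0}\Big)\Big(1+\frac{\Delta(t)}{p_0-z}\Big).$$
So some zero $\xi$ of $\Delta$ satisfies $|t^2-\xi^2|\le C|\Delta(t)|$. Since $|t\pm\xi|\ge\delta/2$, the claim follows.

If $\zeta\in\mathbb C^d$ and $\zeta\cdot\zeta=t^2$, then $|\mathrm{Im}\,t|\le|\mathrm{Im}\,\zeta|$. Let $R$ be the inverse Fourier transform of $\hat K/(z-p_0+p_0\hat K)$, where $\hat K(\zeta)=e^{-\zeta\cdot\zeta/2}$. Shifting the contour by an imaginary vector of length $b_1$ gives
$$|R(x)|+|\nabla R(x)|\le C\delta^{-2}e^{-b_1|x|}.$$
Also $K=(z-p_0)R+p_0K*R$. Define
$$g^j_i=\frac{(e_j)_i-N^{-1}R(x_i-x_j)}{z-p_0}.$$
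The first bound follows by summation. The $i$-th entry of $(z-L)g^j-e_j$ equals
$$(p_0-D_i)g_i^j+\frac{p_0(K*R)(x_i-x_j)-\int K(x_i-y)R(y-x_j)\,d\nu(y)}{N(z-p_0)}.$$
Let $r=|x_i-x_j|$. By (4), $|p_0-D_i|\le C\epsilon_n(1+r)$, and the numerator of the fraction is at most $C\epsilon_n(1+r)\delta^{-2}e^{-b_1r}$ in modulus. Summing against $e^{br}$ gives the second bound. ∎

**Lemma 3 (Decay).** *Fix $0<E'<E\le p_{\max}$ and $M\ge1$. Let $\phi$ be the distance to $\{p\ge E'\}$ in the metric $\min\{M,\kappa(E',p(x))\}|dx|$. Every unit eigenvector $u$ with eigenvalue $\lambda\ge E$ satisfies $|u_j|\le e^{-\phi(X_j)/\sigma}$ for all $j$.*

*Proof.* Let $i$ maximize $|u_i|e^{\phi(X_i)/\sigma}$. If $p(X_i)\ge E'$, the maximum is at most one and we are done. Suppose that $p(X_i)<E'$. Rescale so that $u_i=1$, and put $r_j=|x_j-x_i|$.

By compactness there is $\delta>0$ such that
$$\min\{M+1,\kappa(E,p_0)\}\ge\min\{M,\kappa(E',p_0)\}+3\delta\qquad(0\le p_0\le E').$$
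Let $b=\min\{M,\kappa(E',p(X_i))\}+\delta$. Maximality gives $|u_j|\le e^{Mr_j}$ for all $j$. By uniform continuity of the metric, it also gives $|u_j|\le e^{br_j}$ when $r_j\le c/\sigma$.

Let $u'$ equal $u$ where $r_j\le c/\sigma$, and zero elsewhere. By (5), $|((\lambda-L)u')_j|$ is $o(1)$ for $r_j\le c/2\sigma$, and is at most $Ce^{br_j}$ for all $j$. It is therefore $o(1)e^{(b+\delta)r_j}$ uniformly in $j$. Lemma 2 with weight $b+\delta$ now gives
$$1=u'_i=\langle g^i,(\lambda-L)u'\rangle-\langle(\lambda-L)g^i-e_i,u'\rangle=o(1),$$
a contradiction. ∎

*Proof of (2).* Outside a fixed ball we have $\kappa(E',p)\ge1$. So paths that end in $\{p\ge E'\}$ and have length at most $\rho(E')$ in the truncated metric stay in a compact set independent of $M$. Since $p>0$, the truncation has no effect on this set when $M$ is large. For such $M$, $\inf_\Gamma\phi=\rho(E')$.

Let $u$ be a unit eigenvector with eigenvalue $\lambda\ge E$. Since $\phi$ is $M$-Lipschitz, (6) and Lemma 3 give
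$$|\langle f,u\rangle|=\frac{|\langle Lf,u\rangle|}\lambda\le C\sum_je^{-(M\,\mathrm{dist}(X_j,\Gamma)+\phi(X_j))/\sigma}\le Cne^{-\rho(E')/\sigma}.$$
Sum the squares over an eigenbasis and use $\sigma\log n\to0$. ∎

### D. Propagation of lower bounds

Put $\ell=\log^2n$, so that every fixed power of $n$ is $e^{o(\ell)}$. In Lemmas 4 and 5, $x$ is a base point, $r_j=|x_j-x|$ and $p_0=p(\sigma x)$. The pair $(z,p_0)$ ranges over a fixed compact set on which $p_0>0$ and $z\notin[0,p_0]$.

Write $\kappa=\kappa(z,p_0)$, and choose $\xi$ with $\xi^2=-2\,\mathrm{Log}(1-z/p_0)$ and $\mathrm{Im}\,\xi=\kappa$. For a unit vector $\theta$, define
$$\psi_\theta(y)=e^{-\mathrm i\xi\theta\cdot(y-x)}.$$
Then $|\psi_\theta(y)|=e^{\kappa\theta\cdot(y-x)}$ and $K*\psi_\theta=(1-z/p_0)\psi_\theta$.

**Lemma 4 (Response to a source).** *Fix $C_0$. Suppose that $\|F\|_{x,\kappa+1}\le C_0$ and $|\langle F,\psi_\theta\rangle|\ge1/C_0$. Then there are a vector $w$ and a vertex $j$ such that*
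$$\|w\|\le\ell^C,\quad\|(z-L)w-F\|\le e^{-c\ell^2},\quad|x_j-x-\ell\theta|=o(\ell),\quad|w_j|\ge e^{-(\kappa+o(1))\ell}.$$

*Proof.* Let $b=\kappa-1/\ell$ and $\Omega=\{j:r_j\le\ell^2\}$. On $\Omega$ we have $\kappa(z,p(X_j))=\kappa+O(\sigma\ell^2)$, so Lemma 2 applies with $\delta=1/2\ell$. Define $G$ on vectors supported in $\Omega$ by $Ge_j=g^j$. In the norm $\|\cdot\|_{x,b}$, the map $G$ has norm at most $\ell^C$, and $H=I-(z-L)G$ has norm at most $\epsilon_n\ell^C\le1/2$. Set
$$w=G(I-1_\Omega H)^{-1}1_\Omega F.$$
Then $\|w\|_{x,b}\le\ell^C$. The residual $(z-L)w-F$ vanishes on $\Omega$ and has weighted norm at most $\ell^C$. This proves the first two assertions.

Let $\psi'$ equal $\psi_\theta$ where $r_j\le\ell$, and zero elsewhere. Put $v=(z-L)\psi'$. Then
$$\langle w,v\rangle=\langle F,\psi'\rangle=\langle F,\psi_\theta\rangle+O(e^{-\ell}).$$
From (4) and (5) we have three bounds:

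- $|v_j|\le Ce^{\kappa\theta\cdot(x_j-x)}$ for all $j$;
- $|v_j|\le C(\epsilon_n\ell+e^{-\ell})e^{\kappa r_j}$ if $r_j\le\ell-\ell^{3/4}$;
- $|v_j|\le e^{-\ell}$ if $r_j\ge\ell+\ell^{3/4}$.

Note that $e^{\kappa r_j}\le e^2e^{br_j}$ for $r_j\le2\ell$. So $|v_j|\le C(\epsilon_n\ell+e^{-c\ell^{3/4}})e^{br_j}$ outside the set
$$\mathcal S=\{j:\ |r_j-\ell|\le\ell^{3/4},\ \ \theta\cdot(x_j-x)\ge r_j-\ell^{3/4}\}.$$
Vertices outside $\mathcal S$ therefore contribute $o(1)$ to $\langle w,v\rangle$. Hence some $j\in\mathcal S$ has $|w_j|\ge cn^{-1}e^{-\kappa(\ell+\ell^{3/4})}$. Every $j\in\mathcal S$ satisfies $|x_j-x-\ell\theta|\le C\ell^{7/8}$. ∎

The next lemma shows that such a source can be created by moving one data point.

**Lemma 5 (Moving a point).** *Fix $M,\vartheta>0$, take $x=x_i$, and let $\theta_0$ be a unit vector. Suppose that $u_i=1$, that $|u_j|\le e^{Mr_j}$ for all $j$, and that $((z-L)u)_j=0$ when $r_j\le\sqrt\ell$. Then there are a unit vector $\theta$ with $|\theta-\theta_0|\le\vartheta$, a vertex $k$ with $r_k\le1$, and a coordinate of $x_k$, such that the derivative $\dot L$ of $L$ in that coordinate satisfies*
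$$|\langle\dot Lu,\psi_\theta\rangle|\ge c.$$

*Proof.* See Appendix A. ∎

**Lemma 6 (Sharp minima are unlikely).** *Let $X=(X_1,\dots,X_n)$ consist of independent points with densities bounded by a fixed constant. Let $B$ be a fixed ball, $\Phi$ any Borel function with values in $[-\infty,\infty]$, and $0<r\le1$. Consider the event that there is a set $I$ of coordinates, belonging to one or two points that lie in $B$, such that*
$$\Phi(X+h)>\Phi(X)$$
*for all $h\in[-r,r]^I$ outside a subset of relative measure $\delta$. Its probability is at most $Cn^2\delta$, with $C$ independent of $\Phi$, $r$ and $\delta$.*

*Proof.* There are $O(n^2)$ choices of $I$. Fix one, and fix all coordinates outside $I$. Let $Q\subset\mathbb R^I$ be a cube of side $r$, and let $Y\subset Q$ be the set on which the stated property holds. By symmetry, at least half of the pairs $(y,y')\in Y^2$ satisfy $\Phi(y')\le\Phi(y)$. Hence
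$$\tfrac12|Y|^2\le|Y|\,\delta(2r)^{|I|},$$
which gives $|Y|\le C\delta|Q|$. Sum over a tiling of the relevant bounded region. Then integrate over the other coordinates, bounding the densities of the one or two points involved by a constant on $B$. ∎

We apply these lemmas to two families $\mathcal U$ of vectors, each with a set $Z$ of spectral parameters.

- **(G)** Fix a nonreal $z$ and a point $y_0$. Let $o$ be the vertex nearest to $y_0$, with ties broken by index. Put $\mathcal U=\{(z-L)^{-1}e_o\}$ and $Z=\{z\}$.
- **(E)** Let $\mathcal U$ consist of the unit eigenvectors with eigenvalues in a deterministic closed interval $J_n$, contained in a fixed compact interval $Z$. We require that whp every eigenvalue is at distance at least $n^{-3}$ from the endpoints of $J_n$.

The requirement in (E) can be met by moving each endpoint of a given interval outward by at most $2/n$. Indeed, among $n^2$ disjoint intervals of length $2n^{-3}$, one contains an eigenvalue with probability at most $1/n$.

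Call a point $y$ *admissible* if $Z\cap[0,p(y)]=\emptyset$. Put
$$\bar\kappa(y)=\max_{z\in Z}\kappa(z,p(y)),\qquad\mathcal A(y)=\sup\{\sigma\log|u_j|:\ u\in\mathcal U,\ |X_j-y|\le\sigma\ell\}.$$

**Lemma 7 (Propagation).** *Let $\gamma$ be a fixed polygonal path of admissible points from $y'$ to $y$. Suppose that $\mathcal A(y')\ge-A_0$ whp, where $A_0\ge0$. For every $\epsilon>0$ there is $M$ such that whp some $u\in\mathcal U$ and some vertex $i$ satisfy*
$$|X_i-y|\le\sigma\ell,\qquad|u_j|\le|u_i|e^{M|x_j-x_i|}\ \text{ for all }j,\tag{7}$$
*and $\sigma\log|u_i|\ge-A_0-\int_\gamma\bar\kappa\,|dx|-\epsilon$.*

*Proof.* Subdivide $\gamma$ into finitely many short segments. It then suffices to treat the case where $|y-y'|\le r$, the closed ball $B=B(y,3r)$ is admissible, and the integral is replaced by $b|y-y'|$ for an arbitrary $b>\max_B\bar\kappa$.

Choose $M_0$ with $M_0r>A_0+1$, and set $M=b+M_0$. Define
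$$\varphi(x)=b|x-y|+M_0(|x-y|-r)_+,\qquad\Phi=\max_{u\in\mathcal U,\,j}\big(\sigma\log|u_j|-\varphi(X_j)\big),$$
with $\Phi=-\infty$ if $\mathcal U$ is empty. By hypothesis, $\Phi\ge-A_0-b|y-y'|-o(1)$ whp.

Let $(u,i)$ be a maximizer, and let $z$ be its spectral parameter. The vectors in $\mathcal U$ are uniformly bounded, so the choice of $M_0$ forces $|X_i-y|\le2r$. The second part of (7) holds because $\varphi$ is $M$-Lipschitz. Also $\sigma\log|u_i|\ge\Phi$. It remains to show that $|X_i-y|\le\sigma\ell$ whp.

Suppose that $|X_i-y|>\sigma\ell$, and let $\theta_0$ be the direction from $X_i$ to $y$. Fix $b'\in(\max_B\bar\kappa,b)$ and put $\vartheta=(b-b')/2M$. If $|\theta-\theta_0|\le\vartheta$ and $|x_j-x_i-\ell\theta|=o(\ell)$, then
$$\varphi(X_j)\le\varphi(X_i)-b'\sigma\ell,\qquad\text{and so}\qquad|u_j|\le|u_i|e^{-b'\ell}.\tag{8}$$

*Step 1: the maximizer is not near the source.* In case (G), suppose that $|x_o-x_i|\le\sqrt\ell$. Apply Lemma 4 at $x_o$ with $F=e_o$ and $\theta=\theta_0$. Since $\|u-w\|\le e^{-c\ell^2}/|\mathrm{Im}\,z|$, we obtain a vertex as in (8) with $|u_j|\ge e^{-(\kappa+o(1))\ell}$. This contradicts (8), because $|u_i|\le C$. So in both cases $(z-L)u$ vanishes within distance $\sqrt\ell$ of $x_i$.

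*Step 2: moving one point.* Apply Lemma 5 to $u/u_i$ to obtain $\theta$, a vertex $k$ and a coordinate. Shift that coordinate of $x_k$ by any $t$ with $n^{-4}\le|t|\le n^{-1}$, and let $L^t$ be the new Laplacian. Put
$$F=\frac{(L^t-L)u}{tu_i}.$$
The derivatives of $K$ have Gaussian decay, and $u/u_i$ grows at most exponentially. Hence, in $\|\cdot\|_{x_i,\kappa+1}$, the vector $F$ is bounded and equals $\dot Lu/u_i+O(t)$.

Lemma 4 therefore applies to the moved sample, with the original $x_i$ as base point. It gives $w$ and a vertex $j\ne k$ to which (8) applies. The vector $v=u+tu_iw$ satisfies
$$\|(z-L^t)v-(z-L)u\|\le e^{-c\ell^2}|u_i|,\qquad|v_j|\ge e^{-(\kappa+o(1))\ell}|u_i|.$$

*Step 3: the move increases $\Phi$.* We claim that the family $\mathcal U$ of the moved sample contains a vector $u'$ with $|u_j'|\ge|v_j|/4n$.

In case (G), the vertex $o$ is unchanged, since $|X_o-y_0|\le\sigma$ and $|x_k-x_o|\ge\sqrt\ell-1$. The new resolvent vector differs from $v$ by at most $Ce^{-c\ell^2}|u_i|$, which proves the claim.

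In case (E), $\|v\|\le2$. The component of $v$ on eigenvalues of $L^t$ outside $J_n$ has norm at most $n^3e^{-c\ell^2}|u_i|$. Expanding the remaining component in an orthonormal eigenbasis proves the claim.

By the claim and (8), the move increases $\Phi$ by at least $(b'-\kappa-o(1))\sigma\ell>0$. This holds for every $t$ in the stated range. Lemma 6, with radius $\sigma/n$ and $\delta=n^{-3}$, bounds the probability of this event by $C/n$. ∎

### E. The lower bound in Theorem 3

In case (E), Lemma 7 applies only where $p$ is below the eigenvalue. To start it, we need an eigenvector that is not too small at such a point. Case (G) supplies one.

**Lemma 8 (Initial bound).** *Let $E_0=p(y_0)$. Suppose that $p(y_0+t\theta)\ge E_0+c_0t$ for $0\le t\le t_1$, where $\theta$ is a unit vector and $c_0,t_1>0$. Fix $E_1\in(E_0,p_{\max}]$ and $\epsilon>0$. Then there is $\eta>0$ such that whp some unit eigenvector with eigenvalue in $[E_0+\eta,E_1]$ has $|u_o|\ge e^{-\epsilon/\sigma}$, where $o$ is the vertex nearest to $y_0$.*

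*Proof.* By Lemma 3, unit eigenvectors with eigenvalue at least $E_1$ have $|u_o|\le e^{-c/\sigma}$. After decreasing $\epsilon$, we may therefore ignore the upper constraint on the eigenvalue.

Let $C_1\ge2$ bound $L/E_0$ in the Euclidean norm and in $\|\cdot\|_{x_o,1}$. Put $k=\lfloor c_1/\sigma\rfloor$, with $c_1>0$ so small that $C_1^k\le e^{\min\{\epsilon,t_1\}/2\sigma}$. As $\eta\downarrow0$,
$$\int_0^{t_1}\kappa(E_0+2\eta,p(y_0+t\theta))\,dt\le\frac{2\eta}{c_0}\kappa(E_0+2\eta,E_0)=o(\eta).$$
So we can fix $\eta>0$, then a nonreal $z$ with real part $E_0+2\eta$, and then $\alpha$, such that
$$\int_0^{t_1}\kappa(z,p(y_0+t\theta))\,dt<\alpha<\min\Big\{c_1\log\frac{E_0+2\eta}{E_0+\eta},\ \frac\epsilon2,\ \frac{t_1}2\Big\}.$$

Let $g=(z-L)^{-1}e_o$. Then $|g_o|\ge|\mathrm{Im}\,z|\,\|g\|^2\ge c$. By Lemma 7 in case (G), whp some vertex $j$ within $\sigma\ell$ of $y_0+t_1\theta$ has $|g_j|\ge e^{-\alpha/\sigma}$. Write
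$$g=\sum_{q<k}z^{-q-1}L^qe_o+z^{-k}(z-L)^{-1}L^ke_o.$$
The $j$-th entry of the sum is at most $CC_1^ke^{-|x_j-x_o|}\le e^{-(t_1/2-o(1))/\sigma}$ in modulus. Eigenvalues below $E_0+\eta$ contribute at most $C\big(\frac{E_0+\eta}{E_0+2\eta}\big)^k$ to the last term. Both quantities are $o(e^{-\alpha/\sigma})$. Hence
$$\|\Pi_{E_0+\eta}e_o\|\ge cC_1^{-k}e^{-\alpha/\sigma}\ge\sqrt n\,e^{-\epsilon/\sigma},$$
and the lemma follows. ∎

An eigenvector that is large near $\Gamma$ could still be nearly orthogonal to $f$. The next two lemmas rule out this cancellation.

**Lemma 9 (An oppositely labeled pair).** *Fix $s\in\Gamma$, $E_0>p(s)$ and $M$. Suppose that both labels occur in the rescaled unit cube $Q$ centered at $s/\sigma$. Let $u$ be an eigenvector with eigenvalue $\lambda\ge E_0$ that satisfies (7) with $y=s$. Then $Q$ contains oppositely labeled vertices $k,k'$ with $|u_k-u_{k'}|\ge e^{-\ell^4}|u_i|$.*

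*Proof.* See Appendix B. ∎

We also use Cartan's estimate [16, Ch. I, Theorem 11]. Let $F$ be holomorphic on the disc $|\zeta|\le2eR$, with $F(0)=1$ and $|F|\le\mathcal M$, and let $0<\delta<1$. Then
$$\log|F(\zeta)|\ge-\big(2+\log(3e/2\delta)\big)\log\mathcal M\tag{9}$$
for $|\zeta|\le R$, outside discs whose radii sum to at most $4\delta R$.

**Lemma 10 (No cancellation).** *Fix $s\in\Gamma$, $p(s)<E'<E_0$ and $M$. Whp, every unit eigenvector with eigenvalue $\lambda\ge E_0$ that satisfies (7) with $y=s$ obeys*
$$\|\Pi_{E'}f\|\ge e^{-\ell^6}|u_i|.$$

*Proof.* Whp both labels occur in the cube $Q$ of Lemma 9. Suppose that $(u,i)$ violates the conclusion, and take $k,k'$ from that lemma.

For $h\in\mathbb C^{2d}$ with $|h|\le12\sqrt{2d}$, displace $(x_k,x_{k'})$ by $h$ while keeping $f$ fixed. The entire extension of $K$ defines a matrix $L^h=L+V$ that is holomorphic in $h$.

We have $\int K(\zeta-y)\,dy=1$ for complex $\zeta$, so (4) shows that $V_{kk}$ and $V_{k'k'}$ are $O(\epsilon_n)$. The other nonzero entries of $V$ are in positions $(j,j)$, $(j,k)$, $(j,k')$ or their transposes, and are $O(N^{-1}e^{-|x_j-x_k|^2/4})$. Consequently $L^h$ is bounded in $\|\cdot\|_{x_k,1}$, and
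$$\|V\|=o(1),\qquad\|Vu\|_{x_k,1}\le e^{C\ell}|u_i|.$$

*Step 1: a holomorphic approximate eigenvector.* Fix $r>0$ such that $p<E'$ on the closed ball $B(s,r)$. Let $\Omega$ index the original points in this ball, and put $L^h_\Omega=1_\Omega L^h1_\Omega$. By (5), $\|L_\Omega^h\|\le E'$. Define
$$u^h=u+w^h,\qquad w^h=\sum_{q\ge0}\lambda^{-q-1}(L_\Omega^h)^q1_\Omega Vu.$$
Then $u^h$ is holomorphic in $h$, and $\|w^h\|\le e^{C\ell}|u_i|$. It is the unique vector that agrees with $u$ outside $\Omega$ and satisfies $(\lambda-L^h)u^h=0$ on $\Omega$.

Outside $\Omega$, the residual $(\lambda-L^h)u^h$ equals $-Vu-L^hw^h$. Split the series for $w^h$ at $q=c_2/\sigma$, with $c_2$ small. The weighted norm bounds the contribution of $Vu$ and the early terms by $C^{c_2/\sigma}e^{C\ell-r/\sigma}|u_i|$. The Euclidean norm bounds the contribution of the later terms by $(E'/E_0)^{c_2/\sigma}e^{C\ell}|u_i|$. Thus
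$$\|(\lambda-L^h)u^h\|\le e^{-c/\sigma}|u_i|.\tag{10}$$

*Step 2: exchanging the two points.* Let $\Psi(h)=\langle f,u^h\rangle/u_i$. Our supposition gives $|\Psi(0)|<e^{-\ell^6}$, so $|\Psi|\le e^{C\ell}$ throughout its domain.

Let $h_0$ be the displacement that exchanges $x_k$ and $x_{k'}$. It satisfies $|h_0|\le\sqrt{2d}$. By uniqueness, $u^{h_0}$ is $u$ with the entries $k$ and $k'$ exchanged. Their labels differ, so
$$|\Psi(h_0)-\Psi(0)|=\frac{|u_k-u_{k'}|}{|u_i|}\ge e^{-\ell^4}.$$
Apply (9) to $\Psi/\Psi(h_0)$ along each line through $h_0$ with a real direction, taking $R=2\sqrt{2d}$ and $\delta=n^{-3}$. Integration in polar coordinates shows that $|\Psi(h)|\ge e^{-\ell^5}$ for all $h\in[-1,1]^{2d}$ outside a set of measure $Cn^{-3}$.

*Step 3: a sharp minimum.* For such a real $h$, let $\Pi^h_{E'}$ be the spectral projection of the symmetric matrix $L^h$. By (10) and $\lambda\ge E_0>E'$, we have $\|(I-\Pi^h_{E'})u^h\|\le Ce^{-c/\sigma}|u_i|$. Therefore
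$$e^{-\ell^5}|u_i|\le|\langle f,u^h\rangle|\le e^{C\ell}\|\Pi^h_{E'}f\|+C\sqrt n\,e^{-c/\sigma}|u_i|.$$
By (R2), this gives $\|\Pi_{E'}^hf\|>e^{-\ell^6}|u_i|>\|\Pi_{E'}f\|$.

Now condition on $f$. In both models the points remain independent, with uniformly bounded densities. For fixed $f$, the function $\Phi=\|\Pi_{E'}f\|$ is defined on all configurations, including those in which a point has crossed the class boundary. Lemma 6, with radius $\sigma$ and $\delta=Cn^{-3}$, bounds the probability of the event just described by $C/n$. ∎

*Proof of (3).* Choose a polygonal path $\gamma$ from some $s\in\Gamma$ to $\{p\ge E\}$ with $\int_\gamma\kappa(E,p)\,|dx|\le\rho(E)+\epsilon$, parametrized by arc length. The function $p\circ\gamma$ is Lipschitz. So it maps the corners of $\gamma$, together with the points where its derivative vanishes or does not exist, to a null set. Choose $E_0\in(E',E)$ outside this set.

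Let $y_0$ be the first point of $\gamma$ with $p(y_0)=E_0$. The derivative of $p\circ\gamma$ is positive there, so Lemma 8 applies with any $E_1\in(E_0,E)$.

Use family (E), with $J_n\supset[E_0+\eta,E_1]$ and $Z=[E_0+\eta/2,E]$. Lemma 8 gives $\mathcal A(y_0)\ge-\epsilon$ whp. Between $s$ and $y_0$ we have $p\le E_0$, so this part of $\gamma$ is admissible, and $\bar\kappa=\kappa(E,p)$ on it. By Lemma 7, whp some eigenvector in the family satisfies (7) at $s$, with $\sigma\log|u_i|\ge-\rho(E)-3\epsilon$. Lemma 10 and $\sigma\ell^6\to0$ give (3), with $4\epsilon$ in place of $\epsilon$. This completes the proof of Theorem 3. ∎

### F. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Here $m\ge c/\sigma$, so $n^{1/m}\to1$ and the factor $f^Tf$ can be ignored. All limits below are in probability.

Fix a large integer $k$, and put $E_q=qp_{\max}/k$. By (5), all eigenvalues lie below $E_{k+1}$. Thus
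$$f^TL^mf\le nE_2^m+\sum_{q=2}^kE_{q+1}^m\|\Pi_{E_q}f\|^2.$$
By (2), the upper limit of $\omega_m(f)$ is at most
$$\max\Big\{E_2,\ \max_{2\le q\le k}E_{q+1}e^{-2\rho(E_{q-1})/\mu}\Big\}\le\Theta(\mu)+\frac{2p_{\max}}k.$$
Let $k\to\infty$.

For the lower bound, take $p_*<E'<E\le p_{\max}$ and use $f^TL^mf\ge(E')^m\|\Pi_{E'}f\|^2$. Applying (3) and letting $E'\uparrow E$ shows that the lower limit is at least $Ee^{-2\rho(E)/\mu}$. To cover $E\le p_*$, let $m'=\lfloor\sigma^{-1/2}\rfloor$. Then $\omega_m(f)\ge\omega_{m'}(f)\to p_*$ by Theorem 1. ∎

*Proof of Corollary 1.* A short path from $s$ in the direction of $\nabla p(s)$ gives
$$\rho(p_*+\eta)\le C\eta\,\kappa(p_*+\eta,p_*)=o(\eta)\qquad(\eta\downarrow0).$$
Hence $\Theta(\mu)>p_*$ for every $\mu>0$.

Now fix $E_1\in(p_*,p_{\max})$. Every path from $\Gamma$ to $\{p\ge E_1\}$ has an initial part of length at least $c$ on which $p\le(p_*+E_1)/2$, so $\rho(E_1)>0$. For finite $\mu$, therefore,
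$$\Theta(\mu)\le\max\{E_1,\ p_{\max}e^{-2\rho(E_1)/\mu}\}<p_{\max}.$$
Apply Theorems 1 and 2 along subsequences on which $m\sigma$ converges in $[0,\infty]$. ∎

## VI. Discussion and future work

The limit of the bandwidth estimate is governed by the product $m\sigma$. The boundary density $p_*$ is the frequency above which the energy of the indicator becomes exponentially small in $1/\sigma$. An estimate of order $m$ amplifies that energy exponentially in $m$, and Theorem 2 gives the exact balance between the two effects. For the purpose of comparing class boundaries by their density, the order should be large but well below $1/\sigma$.

Some cases remain open. Theorems 2 and 3 do not cover dimension one, since Lemma 5 uses a continuum of directions. They also exclude densities with zeros and kernel widths that satisfy (R1) but not (R2). Theorem 1 applies in all of these cases. Finally, the rate (1) is specific to the Gaussian kernel, and we have not determined its analogue for other kernels or for nearest-neighbor graphs.

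## Appendix A: Proof of Lemma 5

Suppose that the lemma fails. Then there is a sequence of examples, with $n\to\infty$, in which the supremum of $|\langle\dot Lu,\psi_\theta\rangle|$ over the allowed choices tends to zero. Translate so that $x_i=0$. Along a subsequence, $z$, $p_0$, $\xi$ and $\theta_0$ converge, and we use the same letters for their limits. Put
$$a=1-z/p_0=e^{-\xi^2/2}.$$
Then $a\notin\{0,1\}$ and $\xi\ne0$. By (4), $\nu$ converges locally weakly to $p_0\,dy$.

*The limiting solution.* Let $U_n=K*(u\nu)/(p_0-z)$. These functions and their gradients are bounded by $Ce^{M|x|}$, so a subsequence converges locally uniformly to some $U$. The equation for $u$ reads $(D_j-z)u_j=(K*(u\nu))(x_j)$. Hence $u_j-U_n(x_j)\to0$ uniformly on bounded sets. Passing to the limit gives
$$U(0)=1,\qquad|U(x)|\le Ce^{M|x|},\qquad K*U=aU.$$
In particular, $U$ extends to an entire function on $\mathbb C^d$.

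*The limiting condition.* Differentiating the bilinear form of $L$ in a coordinate of $x_k$ gives
$$\langle\dot Lu,\psi_\theta\rangle=\int\partial K(x_k-y)\,(u_k-u(y))\,(\psi_\theta(x_k)-\psi_\theta(y))\,d\nu(y).$$
Every point of the open unit ball is a limit of vertices. So for $|x|<1$ and every unit $\theta$ in the cap $|\theta-\theta_0|<\vartheta$,
$$0=\int\nabla K(x-y)(U(x)-U(y))(\psi_\theta(x)-\psi_\theta(y))\,dy=\nabla\big[K*(U\psi_\theta)-aU\psi_\theta\big](x).$$
The second equality uses $K*U=aU$ and $K*\psi_\theta=a\psi_\theta$. By analyticity, the expression in brackets is constant on $\mathbb C^d$.

Let $T_\theta U(x)=U(x-\mathrm i\xi\theta)$. Completing the square gives $K*(U\psi_\theta)=a^2\psi_\theta T_\theta U$. Hence there are constants $c_\theta$ with
$$(aT_\theta-I)U=c_\theta e^{\mathrm i\xi\theta\cdot x}.$$

*The contradiction.* The translations $T_\theta$ commute. For $\theta,\theta'$ in the cap, this yields
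$$\big(ae^{\xi^2\theta\cdot\theta'}-1\big)\big(c_\theta e^{\mathrm i\xi\theta\cdot x}-c_{\theta'}e^{\mathrm i\xi\theta'\cdot x}\big)=0.$$
As $\theta'\to\theta$, the first factor tends to $a^{-1}-1\ne0$. Since $d\ge2$, we can take $\theta'\ne\theta$ close to $\theta$. Linear independence of the two exponentials then gives $c_\theta=0$.

Thus $aT_\theta U=U$ throughout the cap. Differentiating in $\theta$ shows that the derivative of $U$ vanishes along every vector tangent to the cap. These vectors span $\mathbb R^d$, so $U$ is constant. Then $aU=U$ forces $U=0$, contradicting $U(0)=1$. ∎

## Appendix B: Proof of Lemma 9

Translate $s/\sigma$ to the origin and normalize $u_i=1$. Then $|x_i|\le\ell$ and $|u_j|\le e^{M(\ell+|x_j|)}$. Suppose that no pair has the stated property. Since both labels occur in $Q$, there is a number $\bar u$, with $|\bar u|\le e^{C\ell}$, such that $|u_j-\bar u|\le2e^{-\ell^4}$ for all $x_j\in Q$.

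Define the entire function
$$H(\zeta)=\int K(\zeta-y)(u(y)-\bar u)\,d\nu(y)+\lambda\bar u.$$
The eigenvector equation gives
$$H(x_j)=(D_j-\lambda)(u_j-\bar u).\tag{11}$$
Put $R=\ell^{5/4}$ and $q=\lceil\ell^3\rceil$. Since $|K(\zeta-y)|\le e^{|\zeta|^2/2}K(\mathrm{Re}\,\zeta-y)$, we have $|H|\le e^{CR^2}$ on the complex ball of radius $R$. Let $P$ be the Taylor polynomial of $H$ of degree $q$ at the origin. Cauchy's estimate along complex lines gives
$$|H(x)-P(x)|\le2e^{CR^2}(|x|/R)^q\qquad(|x|\le R/2).$$

Markov's polynomial inequality gives $\sup_Q|\nabla P|\le Cq^2\sup_Q|P|$. The vertices in $Q$ are $C\epsilon_n^{1/(d+1)}$-dense in $Q$, and $q^2\epsilon_n^{1/(d+1)}\to0$ by (R2). Together with (11), this gives
$$\sup_Q|P|\le2\max_{x_j\in Q}|P(x_j)|\le Ce^{-\ell^4}+Ce^{CR^2}(\sqrt d/R)^q.$$
Chebyshev's growth bound along lines through the origin gives $|P(x)|\le(8\ell)^q\sup_Q|P|$ for real $|x|\le2\ell$. Therefore
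$$\sup_{|x|\le2\ell}|H(x)|\le(C\ell)^qe^{-\ell^4}+e^{C\ell^{5/2}}(C\ell^{-1/4})^q=o(1).$$

On this ball $\lambda-D_j\ge c$, so (11) gives $u_j=\bar u+o(1)$ whenever $|x_j|\le2\ell$. The rows of $L$ sum to zero, so these vertices contribute $o(1)$ to $(Lu)_i=\sum_jL_{ij}(u_j-u_i)$. The remaining vertices are at distance at least $\ell$ from $x_i$, and contribute $o(1)$ by (5) and (7). Hence $(Lu)_i=o(1)$, which contradicts $(Lu)_i=\lambda\ge E_0$. ∎
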